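# How many weights of a deep ReLU network must be discontinuous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks with $W$ weights can approximate continuous functions on $[0,1]^\nu$ with error $O(\omega_f(W^{-p}))$ for any $p\le 2/\nu$. For $p>1/\nu$, at least one weight must depend discontinuously on $f$. We determine how many must do so. If at each $f$ at most $D\le W$ weights are discontinuous, the best uniform error on the $s$-Hölder ball, $0<s\le1$, has order $(W(D+1))^{-s/\nu}$. In particular, the fastest rate forces a fixed fraction of all weights to be discontinuous at one and the same function. Under a depth limit $L$ between a sufficiently large constant and $W^\alpha$, $\alpha<1$, the order is $(W+DL\log W)^{-s/\nu}$. When $L\to\infty$ and $DL\log W/W\to\infty$, we also find the leading constant, provided that $L=W^{o(1)}$ or that the weights obey a magnitude bound between $W$ and $\exp(W^{o(1)})$. For univariate 1-Lipschitz functions the optimal error is then $(2+o(1))/(DL\log_2(W/L))$.

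## 1 Introduction

Approximation by deep ReLU networks has two phases. Yarotsky (2018) studied bounds of the form
$$\|f-\widetilde f\|_\infty\le a\,\omega_f(cW^{-p})\qquad\text{for all }f\in C([0,1]^\nu),\tag{1}$$
where $\omega_f$ is the modulus of continuity and $\widetilde f$ is a network with $W$ weights. He proved that (1) is feasible exactly for $p\le2/\nu$. At $p=1/\nu$ the weights can be linear in $f$. For larger $p$ the networks must be deep, and by the theorem of DeVore, Howard and Micchelli (1989) their weights cannot all be continuous in $f$.

The role of depth is now well understood. The fast phase has been extended to other smoothness classes (Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). Rates in terms of width and depth are known up to constant factors in most regimes (Shen, Yang and Zhang, 2022a; Nagler, 2026).

Much less is known about the role of discontinuity. Lower bounds from manifold widths assume that all parameters are continuous (DeVore et al., 1989; Cohen et al., 2022; Siegel, 2024), so they show only that some weight is not. Yarotsky (2017) likewise compares fully continuous assignments with unrestricted ones. A little discontinuity can be very powerful in other settings. A few target-dependent weights give arbitrary accuracy if the rest of the network may be huge (Shen, Yang and Zhang, 2022b), and adaptivity exponentially reduces the number of continuous measurements needed to locate a vector (Krieg, Novak and Ullrich, 2024).

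The construction of Yarotsky (2018) uses on the order of $W$ discontinuous weights for every $p>1/\nu$. We ask how far this number can be reduced, and show that the answer is $W^{p\nu-1}$, up to a constant factor. The lower bound holds even if different weights are discontinuous at different functions. We also find the tradeoff with depth for depth limits up to $W^\alpha$, and its leading constant under the additional assumptions of Theorem 2.

Neither standard method gives such a lower bound. Counting sign patterns takes no account of continuity. The Borsuk–Ulam theorem gives two distant functions with the same continuous weights, but one discontinuous weight can tell them apart. We use Gromov's waist theorem to find a set of functions that share their continuous weights and yet carry almost all the entropy of the Hölder ball.

Section 2 states the results and Section 3 discusses them. Sections 4–6 contain the proofs.

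## 2 The results

We use the networks of Yarotsky (2018). Hidden units are arranged in layers, whose number is the depth. Each hidden unit applies $x\mapsto x_+=\max(x,0)$ to an affine combination of some inputs and some units of any earlier layers. The output unit is affine. The weights are all the coefficients and biases. For a given architecture, $\Phi_{\mathbf w}$ denotes the function computed with weight vector $\mathbf w$.

Fix $\nu\ge1$ and $0<s\le1$. With $\omega_f$ taken in the Euclidean metric, let
$$F=\{f\in C([0,1]^\nu): f(\mathbf 0)=0,\ \omega_f(r)\le r^s\text{ for all }r\},\qquad F(t)=\{f\in F:\|f\|_\infty\le t\}.$$
Throughout, $\log=\log_2$. Constants may depend on $\nu$, $s$ and other parameters declared fixed.

A *scheme* consists of an architecture and a weight assignment $f\mapsto\mathbf w(f)$. The $i$-th weight *jumps at* $f$ if $w_i$ is discontinuous at $f$ with respect to the uniform norm. For $1\le L\le W$ and $0\le D\le W$, a *$(W,L,D)$-scheme* has at most $W$ weights, depth at most $L$, and at most $D$ jumping weights at each $f$. We put
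$$E(W,L,D)=\inf_{(W,L,D)\text{-schemes on }F}\ \sup_{f\in F}\|f-\Phi_{\mathbf w(f)}\|_\infty.$$
Taking $L=W$ removes the depth constraint, and taking $D=W$ removes the continuity constraint.

The entropy $H(Y,\epsilon)$ is the logarithm of the least number of sets of diameter at most $2\epsilon$ that cover $Y$. Write $H(\epsilon)=H(F,\epsilon)$. Kolmogorov and Tikhomirov (1959) proved that $H(\epsilon)\asymp\epsilon^{-\nu/s}$, and that $H(\epsilon)\sim1/\epsilon$ for $\nu=s=1$. We check in Section 4.1 that the limit
$$\kappa=\lim_{\epsilon\to0}\epsilon^{\nu/s}H(\epsilon)\in(0,\infty)$$
always exists.

Our first statement does not involve networks. It says that $o(H(\epsilon))$ continuous measurements can leave almost all of the entropy unresolved.

**Proposition 1.** *For each $\delta\in(0,1)$ there are $C_\delta,\epsilon_\delta>0$ with the following property. If $\epsilon<\epsilon_\delta$ and $W\ge1$, every continuous map $\mathbf u:F(C_\delta\epsilon)\to\mathbb R^W$ has a nonempty fibre $Y$ with*
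$$H(Y,\epsilon)\ge(1-\delta)\kappa\epsilon^{-\nu/s}-C_\delta W.$$

The proof, in Section 4.2, glues independent random shapes on small patches. Each shape is driven by one Gaussian variable, which makes the waist theorem applicable.

We now state the main result.

**Theorem 1.** *Fix $\alpha\in(0,1)$. There are constants $c,L_0>0$ such that the following holds for all sufficiently large $W$ and all $0\le D\le W$.*

*a) (Lower bound) For all $1\le L\le W$,*
$$E(W,L,D)\ge c\,\big(W+D\min(W,L\log W)\big)^{-s/\nu}.$$

*b) (Unrestricted depth) $E(W,W,D)\asymp(W(D+1))^{-s/\nu}$.*

*c) (Restricted depth) If $L_0\le L\le W^\alpha$, then $E(W,L,D)\asymp(W+DL\log W)^{-s/\nu}$.*

No bound on the magnitude of the weights is assumed. For the rates (1) we obtain the following.

**Corollary 1.** *Fix $p\in(1/\nu,2/\nu]$ and $\alpha\in(0,1)$. Consider $(W,L,D)$-schemes on $C([0,1]^\nu)$ for all sufficiently large $W$, where $L$ and $D$ are functions of $W$.*

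*a) For $L=W$, the rate (1) is achievable if and only if $\liminf D/W^{p\nu-1}>0$.*

*b) For $L_0\le L\le W^\alpha$, it is achievable if and only if $\liminf DL\log W/W^{p\nu}>0$.*

*c) If (1) holds, then every 1-Lipschitz function is within $O(W^{-p})$ of a function at which $\Omega(W^{p\nu-1})$ weights jump.*

Since Proposition 1 loses nothing to leading order, it can also give exact asymptotics.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $W,L\to\infty$ with $L\le W^\alpha$, $D\le W$ and $DL\log W/W\to\infty$. Put*
$$\epsilon_*=\left(\frac{2\kappa}{DL\log(W/L)}\right)^{s/\nu}.$$

*a) There are $(W,L,D)$-schemes with error at most $(1+o(1))\epsilon_*$ on $F$ and all weights in $[-W,W]$.*

*b) A sequence of $(W,L,D)$-schemes has error at least $(1-o(1))\epsilon_*$ on $F$ if it satisfies either of these conditions:*

- *(i) all but $o(D)$ weights belong to units in a set of $W^{o(1)}$ layers;*
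- *(ii) all weights have magnitude at most $\exp(W^{o(1)})$.*

*In particular, $E(W,L,D)\sim\epsilon_*$ if $L=W^{o(1)}$.*

Condition (i) also covers the stacked architectures of Yarotsky (2018), with weights of any magnitude, when $L=o(D)$.

The formula says that each discontinuous weight stores $\frac12L\log(W/L)$ bits, while the continuous weights contribute nothing to leading order. This number of bits is asymptotically the logarithm of the largest possible number of paths through the network. The factor $\frac12$ appears because every second edge of a path determines the path. Section 5 converts this observation into a bound on sign patterns, and Section 6 gives the matching construction.

## 3 Discussion

Depth and discontinuity can be traded against each other, and in Theorem 1c) only their product matters. For example, improving the continuous rate $W^{-s/\nu}$ to $(W\log W)^{-s/\nu}$ takes on the order of $W$ jumping weights at depth $L_0$. At unrestricted depth it takes only on the order of $\log W$.

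To our knowledge, the constant in Theorem 2 is new even for $D=W$. Take $s=1$, $1/\nu<p<2/\nu$ and weights in $[-W,W]$. The least depth that gives error $W^{-p}$ on $F$ is then
$$(1+o(1))\,\frac{2\kappa}{2-p\nu}\cdot\frac{W^{p\nu-1}}{\log W}.$$
Any scheme that attains this depth asymptotically has a function at which $(1-o(1))W$ weights jump.

Our results count jumps and do not bound their size, which can be changed by rescaling units. We have not determined the exact order for all depths $L=W^{1-o(1)}$, or the leading constant at unrestricted depth. We do not know whether Theorem 2b) holds without (i) and (ii), and we know $\kappa$ explicitly only for $\nu=s=1$.

## 4 Preliminaries and proof of Proposition 1

### 4.1 Preliminaries

We use three known results.

**Gaussian waists** (Gromov, 2003; see also Klartag, 2017). Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $1\le W\le n$. Every continuous map $\mathbb R^n\to\mathbb R^W$ has a fibre $X$ such that
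$$\gamma_n\{\mathbf t:\operatorname{dist}(\mathbf t,X)\le r\}\ge\gamma_W\{\mathbf y:|\mathbf y|\le r\}\qquad\text{for all }r>0.\tag{2}$$

**Components of algebraic sets.** The common zero set in $\mathbb R^D$ of polynomials of degree at most $d$ has at most $(2d)^D$ connected components (Milnor, 1964). Suppose the variables form two blocks of sizes $D_1,D_2$, and the degrees in these blocks are at most $d_1,d_2\ge2$. Then there are at most $C^Dd_1^{D_1}d_2^{D_2}$ components, with $C$ absolute (Basu and Rizzie, 2018, Theorem 12).

**Interpolation** (Yarotsky, 2018, Section 4.2). The piecewise linear interpolant $I_Nf$ on the grid of spacing $1/N$ satisfies
$$\|f-I_Nf\|_\infty\le3\nu\,\omega_f(1/N),\qquad\operatorname{Lip}(I_Nf)\le\sqrt\nu N\omega_f(1/N).\tag{3}$$
It is computed with depth $O(1)$ and $O(N^\nu)$ weights. Only the output weights depend on $f$, and they are values of $f$ at the knots.

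The set $F$ is convex and compact, and its elements are bounded by $\sqrt\nu$. A subset of diameter at most $2\epsilon$ lies within $\epsilon$ of the average of its upper and lower envelopes, which again belongs to $F$.

**Existence of $\kappa$.** Fix $\rho\in(0,1)$ and an integer $N$. For $f\in F$ put $g(\mathbf x)=N^sf(\mathbf x/N)$. For each $\mathbf n\in\{0,\dots,N-1\}^\nu$, the function $g(\mathbf n+\cdot)-g(\mathbf n)$ belongs to $F$. Round the values $g(\mathbf n)$ down to multiples of $\rho^2$, and list them along a path of adjacent lattice points starting at $\mathbf 0$. Given its predecessor, each has at most $2\rho^{-2}+3$ possibilities. Hence
$$H\big((\rho+\rho^2)N^{-s}\big)\le N^\nu\big(H(\rho)+\log(2\rho^{-2}+3)\big).$$
Letting $N\to\infty$ and using the monotonicity of $H$, we get
$$\limsup_{\epsilon\to0}\epsilon^{\nu/s}H(\epsilon)\le(\rho+\rho^2)^{\nu/s}\big(H(\rho)+\log(2\rho^{-2}+3)\big).$$
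Taking the lower limit as $\rho\to0$ shows that $\kappa$ exists.

### 4.2 Proof of Proposition 1

We first fix a small $\tau\in(0,1)$ depending on $\delta$, and then a small $\rho$ depending on $\tau$.

**A distribution of shapes.** We construct a finite set $Z\subset F$ of diameter at most $2\tau^2$ and a probability measure $\mu$ on $Z$ such that
$$\mu(S)\le q\ \text{ whenever }\operatorname{diam}S\le2\rho,\qquad\text{where }\log\frac1{2q}\ge(1-\tau)\kappa\rho^{-\nu/s}.\tag{4}$$
We use the familiar comparison of fractional and integral covers (Lovász, 1975).

Let $Z_0\subset F$ be a $2\rho^2$-net with $\log|Z_0|\le H(\rho^2)$. Put $q_0=\min_\mu\max_S\mu(S)$, where $\mu$ ranges over probability measures on $Z_0$ and $S$ over subsets of diameter at most $2\rho$. By the minimax theorem, some random set $S$ of this kind contains each point of $Z_0$ with probability at least $q_0$. With positive probability, $\lceil(1+\ln|Z_0|)/q_0\rceil$ independent samples cover $Z_0$. Therefore
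$$H(\rho+2\rho^2)\le\log(1/q_0)+O(\log(1/\rho)).$$
Now cover $F$ by $2^{H(\tau^2)}$ sets of diameter at most $2\tau^2$, and condition the minimizing measure on the heaviest one. Call the result $\mu$ and its support $Z$. For small $\rho$, (4) holds with $q=2^{H(\tau^2)}q_0$.

**One Gaussian variable per shape.** Divide $\mathbb R$ into intervals with Gaussian measures $\mu(z)$, $z\in Z$. Let $T$ be a union of short closed intervals around the division points, with $\gamma_1(T)\le q/2$. Define a continuous path $t\mapsto g_t\in\operatorname{conv}Z$ that equals $z$ on the interval of $z$ outside $T$ and interpolates linearly on $T$.

Suppose that $\{g_t:t\in I\}$ has diameter at most $2\rho$. By (4), $I$ lies in the union of $T$ and some closed division intervals of total measure at most $q$. Call such unions *admissible*. There are finitely many of them, and each is closed with measure at most $3q/2$. By dominated convergence there is $\lambda>0$ such that
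$$\int e^{-\lambda\operatorname{dist}(t,I')^2}\,d\gamma_1(t)\le2q\qquad\text{for all admissible }I'.\tag{5}$$

**Gluing.** For an integer $N$, put $R=N(1+\tau)-\tau$. The interval $[0,R]$ consists of $N$ unit intervals separated by gaps of length $\tau$. Let $\pi:[0,R]\to[0,1]$ map these intervals isometrically onto $[0,1]$ with alternating orientations, be constant on the gaps, and satisfy $\pi(0)=0$. This map is 1-Lipschitz, and we apply it to vectors coordinatewise.

Let $\psi_j$ equal 1 on the $j$-th unit interval and 0 on the others, and be linear on the gaps. The products $\psi_{\mathbf j}(\mathbf x)=\prod_i\psi_{j_i}(x_i)$ form a partition of unity with
$$\sum_{\mathbf j}|\psi_{\mathbf j}(\mathbf x)-\psi_{\mathbf j}(\mathbf y)|\le\min\Big(2,\frac{2\nu}\tau|\mathbf x-\mathbf y|\Big)\le\frac{2\nu}\tau|\mathbf x-\mathbf y|^s.$$
For $n=N^\nu$ and $\mathbf t\in\mathbb R^n$, set
$$G_{\mathbf t}(\mathbf x)=\sum_{\mathbf j}\psi_{\mathbf j}(\mathbf x)\,g_{t_{\mathbf j}}(\pi(\mathbf x)).$$
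At any point, the values of all the $g_t$ are within $\tau^2$ of one number. The differences $\psi_{\mathbf j}(\mathbf x)-\psi_{\mathbf j}(\mathbf y)$ sum to zero, so
$$|G_{\mathbf t}(\mathbf x)-G_{\mathbf t}(\mathbf y)|\le(1+2\nu\tau)|\mathbf x-\mathbf y|^s.$$
Thus $f_{\mathbf t}(\mathbf x)=\beta G_{\mathbf t}(R\mathbf x)$ belongs to $F$ for $\beta=R^{-s}/(1+2\nu\tau)$. It depends continuously on $\mathbf t$.

Given $\epsilon$, take the largest $N$ with $\beta\rho\ge\epsilon$. As $\epsilon\to0$, we have $\|f_{\mathbf t}\|_\infty\le\sqrt\nu\beta=O(\epsilon)$ and
$$n\sim(1+\tau)^{-\nu}\left(\frac{\rho}{(1+2\nu\tau)\epsilon}\right)^{\nu/s}.\tag{6}$$

**The large fibre.** Take $C_\delta$ large enough that every $f_{\mathbf t}$ lies in $F(C_\delta\epsilon)$. If $W>n$, the asserted lower bound is negative for large $C_\delta$, so assume $W\le n$.

Apply (2) to $\mathbf t\mapsto\mathbf u(f_{\mathbf t})$ with $r^2=2W$. By Markov's inequality, the $r$-neighbourhood of the resulting fibre $X$ has measure at least $1/2$. Let $Y$ be the corresponding fibre of $\mathbf u$, and cover it by $2^{H(Y,\epsilon)}$ sets of diameter at most $2\epsilon$.

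On the $\mathbf j$-th unit cube, $G_{\mathbf t}$ is a reflected copy of $g_{t_{\mathbf j}}$. Since $\epsilon\le\beta\rho$, the preimage in $\mathbb R^n$ of each covering set lies in a product of admissible sets. By (5) and Markov's inequality, the $r$-neighbourhood of such a product has measure at most $e^{2\lambda W}(2q)^n$. Hence
$$H(Y,\epsilon)\ge n\log\frac1{2q}-2\lambda W\log e-1.$$
For small $\tau$, the proposition follows from (4) and (6). ∎

## 5 Proof of the lower bounds

We first replace the weight assignment by a continuous one with sparse corrections. We then bound the entropy that these corrections can resolve.

### 5.1 Separating the jumps

**Lemma 1.** *Suppose a scheme on a compact set $Y\subset C([0,1]^\nu)$ has error less than $\epsilon$ and at most $D$ jumping weights at each point. Then there is a continuous $\mathbf u:Y\to\mathbb R^W$ such that each $g\in Y$ is within $\epsilon$ of some $\Phi_{\mathbf v}$, where $\mathbf v$ differs from $\mathbf u(g)$ in at most $D$ coordinates. A magnitude bound on the original weights also holds for $\mathbf u$ and $\mathbf v$.*

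*Proof.* We follow the approximate selection argument of Cellina (1969). Let $J(f)$ be the set of weights jumping at $f$. The map $\mathbf v\mapsto\Phi_{\mathbf v}$ is continuous, so we can choose $\eta_f,r_f>0$ such that, for $g\in Y$ with $\|g-f\|_\infty<r_f$:

- $\|g-\Phi_{\mathbf v}\|_\infty<\epsilon$ whenever $|\mathbf v-\mathbf w(f)|_\infty<\eta_f$;
- $|w_i(g)-w_i(f)|<\eta_f$ for all $i\notin J(f)$.

Cover $Y$ by finitely many open balls with centres $f_j$ and radii $r_{f_j}/2$. Take a subordinate partition of unity $\phi_j$ and put $\mathbf u(g)=\sum_j\phi_j(g)\mathbf w(f_j)$.

Given $g$, let $f$ be the centre of a largest ball with $\phi_j(g)>0$. The centres of all the other such balls are within $r_f$ of $f$. Hence $|u_i(g)-w_i(f)|<\eta_f$ for $i\notin J(f)$. Take $v_i=u_i(g)$ for these $i$, and $v_i=w_i(f)$ for $i\in J(f)$. ∎

### 5.2 Counting sign patterns

Let $G$ be a finite partially ordered set in which each element has fewer than $W$ predecessors. For $g\in G$ and $\sigma\in\{\pm1\}^G$, let $Q_g^\sigma$ be a polynomial on $\mathbb R^D$ that depends only on the signs $\sigma_h$ with $h<g$. A point $\mathbf v$ determines a *pattern* recursively: $\sigma_g=1$ if and only if $Q_g^\sigma(\mathbf v)\ge0$.

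Let $\Gamma\ge1$ bound the number of connected components of every set $\{Q_g^\sigma=c_g,\ g\in S\}$, where $S\subset G$ and the $c_g$ are real. Given $K\ge2$, define the rank $\operatorname{rk}g$ as the least positive integer with
$$K^{\operatorname{rk}g}>\sum_{h<g}K^{\operatorname{rk}h}.\tag{7}$$
Ranks increase strictly along the order. Let $r_*$ be the largest rank.

**Lemma 2.** *The number of patterns is at most*
$$\Gamma\,(|G|+1)^D\min\Big\{2^{DW},\ \big((2eK)^D\Gamma\big)^{r_*}\Big\}.$$

*Proof.* Choose one point realizing each pattern. Adding sufficiently small positive constants $c_g$ to the polynomials $Q_g^\sigma$ preserves the patterns at these points. The image of a polynomial map $\mathbb R^D\to\mathbb R^{D+1}$ has measure zero. Choosing the constants generically, we may therefore assume that for each $\sigma$ at most $D$ of the polynomials vanish at any point.

For a downward closed $A\subset G$ and $S\subset A$, let $P(A,S)$ count those $\sigma\in\{\pm1\}^A$ for which the cell
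$$C_\sigma=\{\mathbf v:\sigma_gQ_g^\sigma(\mathbf v)\ge0\text{ for all }g\in A\}$$
contains a common zero of the $Q_g^\sigma$, $g\in S$. Write $\overline S$ for the downward closure of $S$, and put $P(S)=P(\overline S,S)$. Thus $P(\varnothing)=1$.

**A recurrence.** We claim that
$$P(A,S_0)\le\Gamma\sum_{S_0\subset S\subset A,\ |S|\le D}P(S).\tag{8}$$
We use a standard device of real algebraic geometry (Basu, Pollack and Roy, 2006). For a $\sigma$ counted on the left, choose a maximal $S$ with $S_0\subset S\subset A$ such that $V=\{Q_g^\sigma=0,\ g\in S\}$ meets $C_\sigma$. Then $|S|\le D$.

By maximality, all inequalities with $g\notin S$ are strict on $V\cap C_\sigma$. This set is therefore both open and closed in $V$, and it contains a component $V_0$ of $V$. The restriction $\sigma|_{\overline S}$ is counted by $P(S)$, and together with $S$ it determines $V$. Once $V_0$ is specified, the remaining signs are recovered recursively by evaluation at any point of $V_0$. This proves (8).

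Taking $A=G$ and $S_0=\varnothing$, we see that there are at most $\Gamma(|G|+1)^D\max_{|S|\le D}P(S)$ patterns. The first bound follows from $|\overline S|\le DW$.

**Induction on the rank.** Put $C=(2e)^D\Gamma$. We show that if $|S|\le D$ and all ranks in $S$ are at most $r$, then
$$P(S)\le C^rK^{Dr}\prod_{g\in S}K^{\operatorname{rk}g-r}.\tag{9}$$
For $r=0$ the set $S$ is empty and (9) holds.

For $r\ge1$, let $S_0$ and $A$ consist of the elements of rank less than $r$ in $S$ and $\overline S$, respectively. Since $\overline S\setminus A\subset S$, we have $P(S)\le2^DP(A,S_0)$. For $S'\subset A$ with $|S'|\le D$, the induction hypothesis gives
$$P(S')\le C^{r-1}K^{Dr}\prod_{g\in S'}K^{\operatorname{rk}g-r}.$$
Substituting into (8),
$$P(S)\le2^D\Gamma C^{r-1}K^{Dr}\prod_{g\in S_0}K^{\operatorname{rk}g-r}\prod_{h\in A\setminus S_0}\big(1+K^{\operatorname{rk}h-r}\big).$$
Every $h\in A\setminus S_0$ strictly precedes an element of $S$. By (7), the sum of $K^{\operatorname{rk}h-r}$ over these $h$ is at most $|S|\le D$, so the last product is at most $e^D$. This proves (9). Taking $r=r_*$ gives the second bound. ∎

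### 5.3 The entropy resolved by $D$ weights

Fix an architecture with at most $W$ weights and depth at most $L$. A *slice* $\Sigma$ is a set of weight vectors obtained by fixing all but at most $D$ coordinates. Under condition (ii) of Theorem 2, we also impose the magnitude bound on all coordinates. Let $Y_\Sigma$ be the set of $f\in F$ within $\epsilon$ of some $\Phi_{\mathbf v}$ with $\mathbf v\in\Sigma$. We consider only slices for which it is nonempty. Put $\epsilon'=\epsilon+3\epsilon^2$.

**Lemma 3.** *For large $W$ and $W^{-3}\le\epsilon\le1$, uniformly in $\Sigma$,*
$$H(Y_\Sigma,\epsilon')=O\big(D\min(W,L\log W)\big).$$
*Under the assumptions of Theorem 2b),*
$$H(Y_\Sigma,\epsilon')\le(\tfrac12+o(1))DL\log(W/L).$$

*Proof.* The case $D=0$ is immediate, so let $D\ge1$.

**Reduction to patterns.** A *test* is a pair $(\mathbf x,y)$. Here $\mathbf x$ belongs to a grid that is $\epsilon^{2/s}$-dense in the cube, and $y\in\epsilon^2\mathbb Z$ satisfies $|y|\le\sqrt\nu+1$. There are $W^{O(1)}$ tests.

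Let $G$ contain one copy of the hidden and output units for each test, ordered within each copy by directed paths. To define $Q_g^\sigma$, replace the activation of each $h<g$ by the identity if $\sigma_h=1$ and by zero otherwise. Then $Q_g^\sigma$ is the pre-activation of $g$ at $\mathbf x$, as a polynomial in the free weights. For an output unit we subtract $y$. Each monomial contains at most one weight from each layer, so the degrees are at most $L+1$.

A pattern records whether $\Phi_{\mathbf v}(\mathbf x)\ge y$ for every test. Even if these comparisons are made with error up to $\epsilon^2$, two approximants with the same pattern differ by at most $3\epsilon^2$ on the grid. Their targets then differ by at most $2\epsilon+5\epsilon^2\le2\epsilon'$ everywhere. So $H(Y_\Sigma,\epsilon')$ is at most the logarithm of the number of patterns.

Take $\Gamma=(2L+2)^D$ and $K=W$. By (7), the rank of a unit is at most the index of its layer, so $r_*\le L+1$. Lemma 2 gives the first assertion.

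**The path count.** Now assume that $L\to\infty$, $L\le W^\alpha$ and
$$\log\Gamma=o(D\log W).\tag{10}$$
Choose $K$ so that $\log K=o(\log W)$ and $D+\log\Gamma=o(D\log K)$. By Lemma 2, the logarithm of the number of patterns is at most
$$(1+o(1))Dr_*\log K+O(D\log W).\tag{11}$$

Minimality in (7) gives $K^{\operatorname{rk}g}\le K(1+\sum_{h<g}K^{\operatorname{rk}h})$. By induction, $K^{\operatorname{rk}g}$ is at most the sum of $K^{|\mathcal C|}$ over all chains $\mathcal C$ with top element $g$. Each chain is a subset of a directed path that ends at $g$ and has at most $L+1$ vertices.

Such a path is determined by the set of its first, third, fifth, … edges. This set has at most $m=\lceil L/2\rceil$ elements, so there are at most $(eW/m)^m$ paths. Consequently
$$K^{r_*}\le(2K)^{L+1}(eW/m)^m.$$
Since $\log(W/L)\ge(1-\alpha)\log W$, expression (11) is at most $(\frac12+o(1))DL\log(W/L)$.

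**Condition (i).** Split the free weights into those in the specified $W^{o(1)}$ layers and the remaining $o(D)$. The degrees in the two blocks are at most $W^{o(1)}$ and $L+1$. The two-block bound of Section 4.1 gives (10).

**Condition (ii).** Let the weights be bounded by $B\ge W$, with $\log B=W^{o(1)}$. If $L\le\log B$, Milnor's bound already gives (10). Otherwise we lower the degree by Taylor truncation on small cubes, in the spirit of Yomdin (1987).

Cover $[-B,B]^D$ by cubes of side $2^{-L}$ with centres in it. At most $(2^{L+2}B)^D=2^{O(DL)}$ cubes are needed. For each cube, replace every $Q_g^\sigma$ by its Taylor polynomial at the centre, of degree $d=\lceil7\log(2B)\rceil$.

Apart from the threshold $y$, the polynomial $Q_g^\sigma$ is a sum of at most $(W+1)^{L+1}$ products of at most $L+1$ weights, with coefficients in $[0,1]$. Each product expands about the centre into at most $2^{L+1}$ terms. Each discarded term has magnitude at most $B^{L+1}2^{-Ld}$. So the truncation error on the cube is at most
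$$\zeta=(2B)^{2L+2}2^{-Ld}.$$

Fix $\mathbf v$ in the cube and in $[-B,B]^D$, and let $\sigma$ be its pattern for the truncated system. Gating $Q_h^\sigma(\mathbf v)$ according to $\sigma_h$ differs from taking its positive part by at most $\zeta$. Let $\Delta_l$ be the largest difference between a true pre-activation and the corresponding untruncated value in layers up to $l$. Then $\Delta_1=0$ and $\Delta_{l+1}\le WB(\Delta_l+\zeta)$. For large $W$, each truncated output polynomial therefore differs from $\Phi_{\mathbf v}(\mathbf x)-y$ by at most
$$\Delta_{L+1}+\zeta\le(2B)^{2L}\zeta\le(2B)^{-L}\le\epsilon^2.$$
This is the error allowed in the reduction to patterns.

Since $d=W^{o(1)}$, each truncated system satisfies (10). Specifying the cube adds only $O(DL)=o(DL\log W)$ to the entropy. ∎

### 5.4 Conclusion

Suppose a $(W,L,D)$-scheme has error less than $\epsilon$, where $\epsilon\ge W^{-3}$ is small enough that $\epsilon'<\min(\epsilon_\delta,1)$. Apply Lemma 1 on $F(C_\delta\epsilon')$. Each fibre of the resulting map $\mathbf u$ is covered by at most $2^W$ sets $Y_\Sigma$, one for each choice of corrected coordinates. Proposition 1 gives
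$$(1-\delta)\kappa(\epsilon')^{-\nu/s}\le(C_\delta+1)W+\sup_\Sigma H(Y_\Sigma,\epsilon').\tag{12}$$

For Theorem 1a), take $\delta=1/2$ and $\epsilon=c(W+D\min(W,L\log W))^{-s/\nu}$. For small $c$ and large $W$, (12) contradicts Lemma 3.

For Theorem 2b), take $\epsilon=c\epsilon_*$ with any fixed $c\in(0,1)$. Choose $\delta$ with $(1-\delta)c^{-\nu/s}>1$. Since $W=o(DL\log(W/L))$, (12) again contradicts Lemma 3.

Restricting (1) to $F$ with $s=1$ and applying Theorem 1a) gives the necessity in Corollary 1a) and b).

For Corollary 1c), let $f_0$ be 1-Lipschitz and keep $s=1$. By (1), the error on $f_0+F$ is less than some $\epsilon\asymp W^{-p}$. Let $D$ be the largest number of jumps on $f_0+F(C_\delta\epsilon')$. Repeat the argument with $\Phi_{\mathbf v}-f_0$ in place of $\Phi_{\mathbf v}$, which only shifts the thresholds in Lemma 3. Then (12) gives $W^{p\nu}=O(W+DW)$, as required. ∎

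## 6 Proof of the upper bounds

The construction builds on bit extraction (Bartlett, Maiorov and Meir, 1998), its version with many bits per layer (Bartlett et al., 2019), and the encoding of patches in Yarotsky (2017, 2018). The order in Theorem 1b) is the one suggested by rebalancing the two scales of Yarotsky (2018). To reach the constant in Theorem 2, we need a code that wastes only a vanishing fraction of its bits.

### 6.1 Storing and reading tables

Let $M$ be a large parameter, which will be the total number of bits. An *auxiliary circuit* is a subnetwork independent of $f$, with depth $O(1)$ and $O(M^{1/4})$ weights of magnitude $M^{O(1)}$. Real values are passed between subnetworks as $u=u_+-(-u)_+$. We use three operations.

**Selection.** If $|u_i|\le A$ for all $i$ and $t$ is one of the integer indices, then
$$u_t=\sum_i(u_i+A-2A|t-i|)_+-A.$$

**Integer part.** Let $0\le x<m^h$, where $m=\lceil M^{1/5}\rceil$ and $h=O(1)$. Suppose the fractional part of $x$ is at most $1-\tau$. Put $\theta(u)=((u+\tau)_+-u_+)/\tau$. The leading base-$m$ digit of $x$ is $\sum_{i=1}^{m-1}\theta(x-im^{h-1})$. Subtracting its contribution and repeating gives $\lfloor x\rfloor$ with depth $O(1)$ and $O(M^{1/5})$ weights. In particular, an auxiliary circuit can perform $O(\log M)$ parallel divisions with remainder, for integers and prescribed divisors of size $M^{O(1)}$.

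**Folding** (Telgarsky, 2016). Let $T(z)=\min(2z,2-2z)$ on $[0,1]$. One layer of $2^k$ units computes the iterate
$$T^k(z)=2^kz_++2^{k+1}\sum_{i=1}^{2^k-1}(-1)^i(z-i2^{-k})_+.\tag{13}$$
On $[0,2^j]$ we have $\operatorname{dist}(x,\mathbb Z)=\frac12T^{j+1}(2^{-j}x)$. If $2^j=M^{O(1)}$, composing boundedly many layers (13) computes this function by an auxiliary circuit.

A *table* with slot length $b$ is a map $\{0,\dots,n-1\}\to\{0,\dots,2^{b-1}-1\}$. Its *size* is $bn$. A network reads the table if it agrees with this map at the integer addresses.

**Lemma 4.** *Fix $b$. Let $k$ be a positive multiple of $b$, and let $\ell\ge1$ be an integer. A table of size $M'=O(M)$ can be read with depth $\ell+O(1)$ and*
$$P+O(\sqrt P+4^k\ell+M^{1/4})\ \text{ weights},\qquad P=\lceil M'/(k\ell)\rceil.$$
*Only $P$ weights depend on the table, and they lie in $[0,1]$. Outside an auxiliary circuit, all weights have magnitude $O(2^k+\ell+\sqrt P)$.*

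*Proof.* Divide the entries into $P$ groups of at most $k\ell/b$. Encode a group $d_0,d_1,\dots$ by a *word* $w\in[0,1]$ such that
$$T^{br}(w)\in\big[2d_r2^{-b},(2d_r+1)2^{-b}\big]\qquad\text{for all }r.\tag{14}$$
A word exists because $T^b$ maps each of these intervals onto $[0,1]$. Arrange the words $w_{ij}$ in an array of side $\lceil\sqrt P\rceil$, omitting unused positions.

An auxiliary circuit converts the address into the array position $(i,j)$ and the position $tk/b+r$ within the group, where $0\le t<\ell$ and $0\le r<k/b$. With $\chi(u)=(1-|u|)_+$, the required word is
$$w=\sum_{j'}\Big(\sum_{i'}w_{i'j'}\chi(i-i')+\chi(j-j')-1\Big)_+.$$
This takes $P+O(\sqrt P)$ weights.

Successive layers (13) compute $T^{kt'}(w)$ for all $t'<\ell$ with $O(4^k\ell)$ weights, and we select the value with $t'=t$. We apply the maps $T^{br'}$, $r'<k/b$, to it in parallel and select $r'=r$. The intervals in (14) are disjoint for distinct entries, so a fixed piecewise linear function returns the entry. ∎

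### 6.2 Encoding a function by tables

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $\epsilon$ be sufficiently small, $M=\kappa\epsilon^{-\nu/s}$ and $\Lambda\ge2$. Every $f\in F(\Lambda\epsilon)$ can be approximated within $\epsilon$ as follows. An auxiliary circuit computes addresses, $O(\log\Lambda)$ tables are read in parallel, and another auxiliary circuit computes the output. Only the contents of the tables depend on $f$. Their slot lengths are $O(1)$, and their sizes satisfy*
$$\sum_i\sqrt{M_i}\le(1+\delta)\sqrt M.\tag{15}$$
*The error bound holds whatever the reading networks return at invalid addresses.*

*Proof.* Fix a small $\rho>0$, and then $\tau\in(0,1/8]$ with $(3\tau\sqrt\nu)^s\le\rho^2$. Put
$$N=\big\lceil((\rho+3\rho^2)/\epsilon)^{1/s}\big\rceil,\qquad g(\mathbf x)=N^sf(\mathbf x/N),\quad\mathbf x\in[0,N]^\nu.$$
We work in these rescaled coordinates.

**Interiors and faces.** Let $d(x)=\operatorname{dist}(x,\mathbb Z)$. For $\mathbf q\in\{0,1\}^\nu$ define the penalty
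$$p_{\mathbf q}(\mathbf x)=\frac1\tau\sum_{i:q_i=0}(2\tau-d(x_i))_++\frac1\tau\sum_{i:q_i=1}(d(x_i)-2\tau)_+.$$
At every point some penalty vanishes. For each $\mathbf q$ we construct an approximation valid where $p_{\mathbf q}\le1$.

On that set, $d(x_i)\ge\tau$ if $q_i=0$, and $d(x_i)\le3\tau$ if $q_i=1$. The integer-part circuit therefore computes $n_i=\lfloor x_i+q_i/2\rfloor$ exactly. Put $u_i=x_i-n_i$ if $q_i=0$, and $u_i=0$ otherwise. Then $\mathbf n+\mathbf u$ lies on a face of the lattice in $[0,N]^\nu$, and
$$|g(\mathbf x)-g(\mathbf n+\mathbf u)|\le\rho^2.$$

**Shapes.** As a function of the free coordinates of $\mathbf u$, the difference $g(\mathbf n+\mathbf u)-g(\mathbf n)$ belongs to the class $F$ in dimension $\nu-\sum_iq_i$. In dimension zero this class is $\{0\}$. Take a smallest $\rho$-net of the class, and use (3) to replace its elements by networks within $\rho^2$ of them. This gives a dictionary of constant size.

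One table stores the index of a suitable dictionary element for each $\mathbf n$. Its address is $\mathbf n$ read as an integer in base $N+1$. The final circuit evaluates the dictionary at $\mathbf u$ and selects that element.

For $\mathbf q=\mathbf 0$ this table has size at most $(N+1)^\nu(H(\rho)+2)$. For each other $\mathbf q$ the size is $O(N^\nu\rho^{-(\nu-1)/s})$, with a constant independent of $\rho$.

**Offsets.** Let $a_j$ be $g(2^j\lfloor\mathbf n/2^j\rfloor)$ rounded towards zero to a multiple of $2^j\rho^2$. Then $|a_0-g(\mathbf n)|\le\rho^2$. Also $a_j=0$ once $2^j>N$ or $2^j\rho^2>N^s\Lambda\epsilon$. Hence only $O(\min(\log\Lambda,\log N))$ terms occur in
$$a_0=\sum_{j\ge0}(a_j-a_{j+1}).$$
The quotient $(a_j-a_{j+1})/(2^j\rho^2)$ is an integer of magnitude at most $\sqrt\nu\rho^{-2}+3$, and it depends only on $\lfloor\mathbf n/2^j\rfloor$. After a shift, it can be stored in a table of size $O(2^{-j\nu}N^\nu\log(1/\rho))$. The constant is again independent of $\rho$.

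The square roots of the offset table sizes are bounded by a geometric series. Let $\epsilon\to0$ and then $\rho\to0$. The shape table for $\mathbf q=\mathbf 0$ contributes at most $(1+o(1))\sqrt M$ to (15), and all other tables together contribute $o(\sqrt M)$. So (15) holds for a small fixed $\rho$.

**Combining the approximations.** Let $v_{\mathbf q}$ be $N^{-s}$ times the sum of $a_0$ and the selected shape. Where $p_{\mathbf q}\le1$,
$$|v_{\mathbf q}(\mathbf x)-f(\mathbf x/N)|\le N^{-s}(\rho+3\rho^2)\le\epsilon.$$
The network outputs
$$\max_{\mathbf q}\big(\min(v_{\mathbf q},\sqrt\nu)-2\sqrt\nu\,p_{\mathbf q}\big).$$
Terms with $p_{\mathbf q}>1$ are at most $-\sqrt\nu\le f$, whatever the value of $v_{\mathbf q}$. The other terms are at most $f+\epsilon$. A term with $p_{\mathbf q}=0$ is at least $f-\epsilon$. ∎

### 6.3 Network implementations

**Restricted depth.** If $DL\log W\le W$, interpolation gives the upper bound in Theorem 1c) with no jumps. Otherwise $D\ge W^{1-\alpha}/\log W$, so $\log W=o(D)$.

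Fix $\delta\in(0,1/3)$. Let $L_1$ be a constant large enough to cover all the $O(1)$ depth terms, and assume $L\ge2L_1$. Put
$$\ell=L-L_1,\qquad M=(1-3\delta)\,\tfrac12D\ell\log(W/L)\le W^2.$$
Apply Lemma 5 with $\epsilon=(\kappa/M)^{s/\nu}$ and $\Lambda=\sqrt\nu/\epsilon$, so that $F(\Lambda\epsilon)=F$. It gives $O(\log W)$ tables of total size at most $(1+\delta)^2M$.

Read each table by Lemma 4, taking for $k$ the largest multiple of its slot length with $4^k\le W/(L\log^2W)$. Then $k\sim\frac12\log(W/L)$, and the number of words is at most
$$(1+o(1))(1+\delta)^2(1-3\delta)D+O(\log W)\le(1-\delta+o(1))D.$$
The other weights number $o(W)$ and do not depend on $f$. For large $W$ this is a $(W,L,D)$-scheme with error at most $\epsilon$.

Weights larger than $W$ in magnitude occur only in auxiliary circuits, where they are $W^{O(1)}$. Inputs and hidden units carry nonnegative values. Each such connection can therefore be replaced by a chain of $O(1)$ units with weights in $[-W,W]$. A large bias is first replaced by a connection from a unit with constant output 1. These changes add $o(W)$ weights and $O(1)$ layers, which we include in $L_1$.

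Taking $\delta=1/4$ proves the upper bound in Theorem 1c). When $L\to\infty$, letting $\delta$ tend to zero sufficiently slowly proves Theorem 2a).

**Unrestricted depth.** If $D$ is below a large constant, interpolation suffices. Otherwise spend at most $W/2$ weights on $I_Nf$ with $N\asymp W^{1/\nu}$. Consider
$$f_2=\frac{f-I_Nf}{6\nu}.$$
Applying (3) separately at distances below and above $1/N$ shows that $f_2\in F$ and $\|f_2\|_\infty=O(W^{-s/\nu})$.

Apply Lemma 5 to $f_2$ with $\delta=1/2$ and $M=cDW$, where $c\in(0,1)$ is a small constant. We may take $\Lambda=O(D^{s/\nu})$, so there are $O(\log D)$ tables. Read the $i$-th table with $k$ equal to its slot length and $\ell=\lceil\sqrt{M_iW/D}\rceil$.

By (15), the number of words is at most $2\sqrt c\,D+O(\log D)\le D$. The number of weights is $O(\sqrt c\,W)+o(W)\le W/2$. Only the words can jump, and the error is $O((DW)^{-s/\nu})$. This proves the upper bound in Theorem 1b).

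**General continuous functions.** It remains to prove sufficiency in Corollary 1a) and b). Under the stated conditions, the schemes above have error $O(W^{-p})$ on $F$ with $s=1$. In these schemes the only weights that depend on the target are the words and some output weights, and the latter depend on it linearly.

Given a continuous $f$, put $R=\lceil W^p\rceil$ and $\lambda=\sqrt\nu R\,\omega_f(1/R)$. Let $h=(I_Rf-f(\mathbf 0))/\lambda$, or $h=0$ if $\lambda=0$. By (3), $h\in F$. Take the network for $h$, multiply the weights of its output unit by $\lambda$, and add $f(\mathbf 0)$ to the output bias.

Both $\lambda$ and $\lambda h$ are continuous in $f$, so again only the words can jump. The error is at most
$$3\nu\,\omega_f(1/R)+\lambda\,O(W^{-p})=O(\omega_f(W^{-p})).\qquad∎$$
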